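# Asynchronous Nonlinear Multisplitting Relaxation Methods in the Critical Case: The Exact Worst-Case Convergence Order for Analytic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The local convergence theorem of Memon, Chandio and Kazi for asynchronous nonlinear multisplitting AOR methods requires an H-matrix Jacobian at the solution, so that the absolute Jacobi matrix has spectral radius $\rho<1$. We extend it to the critical case $\rho=1$, where the Jacobian may be singular. For continuously differentiable splittings with positive diagonal derivatives, a sign condition on the faces of small boxes gives convergence under all asynchronous schedules when $0\le r\le1$ and $0<\omega\le1$.

For the standard splitting of a real-analytic system whose Jacobian has nonzero diagonal, exactly one of three things happens. All these methods converge geometrically; or they all converge and the worst error after $\ell$ epochs has exact order $\ell^{-1/\kappa}$, with $\kappa$ rational; or the damped point Jacobi method fails to converge. The lower bounds use finitely many starting vectors, and only one if the Jacobian is irreducible and $\rho=1$. For polynomial systems with rational data, the case and the exponent are computable. The upper bounds extend to the AOR-Newton, -Chord and -Steffensen methods when $r,\omega<1$.

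## 1. Introduction

We study the iterative computation of a solution $x^*$ of

$$F(x)=0,\qquad F:\Omega\subset R^n\to R^n. \tag{1.1}$$

Let $J_1,\dots,J_\alpha$ be possibly overlapping sets that cover $\{1,\dots,n\}$. A *nonlinear multisplitting* of $F$, in the sense of Frommer [2], consists of

(a) mappings $f^{(i)}:\Omega\times\Omega\to R^n$ with $f^{(i)}(x;x)=F(x)$;

(b) matrices $E_i=\operatorname{diag}(e^{(i)}_m)\ge0$ with $\sum_iE_i=I$ and $e^{(i)}_m=0$ for $m\notin J_i$.

We call $f^{(i)}(x;y)=F(y)$ the *standard splitting*.

Write $A=F'(x^*)=D-B$ with $D=\operatorname{diag}A$. When $D$ is nonsingular, put $\rho=\rho(|D^{-1}B|)$. At $(x^*;x^*)$ write $\partial_xf^{(i)}=-C_i$ and $\partial_yf^{(i)}=D_i-L_i-U_i$. Here $D_i$ is the diagonal part, and $-L_i$ holds the entries $(m,j)$ with $j<m$ and $m,j\in J_i$. Memon, Chandio and Kazi [1, Theorem 1] prove local convergence of the asynchronous multisplitting AOR method for $C^1$ splittings with

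$$\rho<1,\qquad \langle A\rangle=|D_i|-|L_i|-|U_i+C_i|\quad(1\le i\le\alpha), \tag{1.2}$$

and $0<r\le\omega<2/(1+\rho)$. The symbol $\langle A\rangle$ denotes the comparison matrix. Related models are treated by Bai, Wang and Evans [3].

This theorem, like those of El Tarazi [4] and the survey [5], rests on a strict contraction property of the linearization. For linear problems such a property is necessary, by the theorem of Chazan and Miranker [6]. For nonlinear problems it is not, and when $\rho=1$ the higher-order terms decide. Existing theories that reach this case impose further structure, such as monotonicity [7], generalized diagonal dominance on a whole region [8], or nonexpansiveness together with bounded delays [9]. Power-law upper bounds are known for homogeneous cooperative delay systems [10].

In this paper we treat the critical case without such structure and without a bound on the delays. Theorem 1 replaces (1.2) by a weaker *face condition*, and it contains the theorem of [1]. Our main result is Theorem 3. For the standard splitting of an analytic system with $D$ nonsingular, it shows that the face condition is also necessary for all the methods to converge. It further identifies the exact worst-case order of convergence, whatever the corank of $A$. We know of no earlier result of this kind for asynchronous iterations. Theorem 4 reduces the question to the sign of one explicit number, provided that $A$ is irreducible, the leading nonlinear term is odd, and this number is nonzero.

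Exactness refers to the whole family of methods and is attained by the damped point Jacobi method. A particular method with large blocks may do better. Unless $A$ is irreducible and $\rho=1$, our lower bounds use several starting vectors.

Several tools are borrowed. Nested boxes are due to Bertsekas [7], and the doubling of variables is familiar from monotone systems [11]. The use of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma to find paths of decay comes from small-gain theory [12]. Bokharaie and Mason [13] use it in a qualitative stability test for positive delay equations, of which Theorem 1(i) is a multisplitting counterpart. Rates governed by a Łojasiewicz exponent are familiar in optimization [14]. The new steps are the construction of upper and lower curves of boxes of the *same* order, and of a single asynchronous run that follows the lower curve.

## 2. Nonlinear Multisplitting Relaxation Methods

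Let $x^{-q},\dots,x^0$ be starting vectors; the setting of [1] is $q=0$. A *schedule* consists of nonempty sets $J(p)\subset\{1,\dots,\alpha\}$ and integers $s_i(p)$, for $p\ge0$, such that

(a) every $i$ belongs to infinitely many $J(p)$;

(b) $-q\le s_i(p)\le p$;

(c) $s_i(p)\to\infty$ as $p\to\infty$.

**Method-I.** Having read a vector $x$, processor $i$ sets $\tilde x_m=x_m$ for $m\notin J_i$. For $m\in J_i$, in increasing order, it finds the zero $\hat x_m$ near $x_m^*$ of

$$\phi_m(\tau)=f^{(i)}_m(x;\tilde x_1,\dots,\tilde x_{m-1},\tau,x_{m+1},\dots,x_n),$$

and sets

$$\tilde x_m=r\hat x_m+(1-r)x_m,\qquad G^{(i)}_m(x)=\omega\hat x_m+(1-\omega)x_m. \tag{2.1}$$

The other components of $G^{(i)}$ have weight zero. The new iterate is

$$x^{p+1}=\sum_{i\in J(p)}E_iG^{(i)}(x^{s_i(p)})+\sum_{i\notin J(p)}E_ix^p. \tag{2.2}$$

**Method-II.** This is (2.1)–(2.2) with $\hat x_m=x_m-\phi_m(x_m)/H$. The number $H$ is $\phi_m'(x_m)$ in the Newton variant, and a difference quotient of $\phi_m$ in the Chord and Steffensen variants.

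The *standard family* is Method-I with the standard splitting, arbitrary $\alpha$, $J_i$ and $E_i$, and $0\le r\le1$, $0<\omega\le1$. The *point method* has the standard splitting, $\alpha=n$ and $J_i=\{i\}$. It is the damped Jacobi method, and $r$ plays no role in it.

As in [1], we measure time in epochs. Put $m_0=0$. Let $p_\ell\ge m_\ell$ be the least integer such that $s_i(p)\ge m_\ell$ for all $p\ge p_\ell$ and $i\in J(p)$. Let $m_{\ell+1}$ be the least integer with

$$\bigcup_{p_\ell\le p<m_{\ell+1}}J(p)=\{1,\dots,\alpha\}.$$

The error after $\ell$ epochs is

$$\Delta_\ell=\sup_{p\ge m_\ell}\|x^p-x^*\|,$$

where $\|\cdot\|$ is the maximum norm. If the delays and the gaps between updates are bounded, then $m_\ell=O(\ell)$.

## 3. Preliminary Knowledge

From now on $x^*=0$, and we make the following assumption.

**(A)** Each $f^{(i)}$ is $C^1$ near $(0;0)$, and $\partial f_m^{(i)}/\partial y_m(0;0)>0$ for $m\in J_i$.

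Changing the sign of an equation does not change the methods. Thus (A) only asks that these derivatives be nonzero, with signs independent of $i$. Fix a closed cube $V$ centred at $0$ and constants $0<d\le K$ such that, on $V\times V$, these derivatives are at least $d$ and each $f^{(i)}_m$ is $K$-Lipschitz in the maximum norm. All boxes below lie in $V$.

Faces are indexed by $a=(m,\sigma)$, with $1\le m\le n$ and $\sigma=\pm1$. For $z=(z_a)\in R_+^{2n}$ put

$$\mathcal B(z)=\prod_m[-z_{m,-},\,z_{m,+}].$$

Call $(i,x,y)$ *admissible* for $a$ and $z$ if $m\in J_i$, $x,y\in\mathcal B(z)$, $y_m=\sigma z_a$, and $y_j=x_j$ for all $j\notin J_i\cap\{1,\dots,m\}$. Define

$$P_a(z)=\min_{(i,x,y)\text{ admissible}}\sigma f^{(i)}_m(x;y),\qquad \nu(t)=\min_{\|z\|_1=t}\ \max_{a:\,z_a>0}\frac{P_a(z)}{z_a}. \tag{3.1}$$

For the standard splitting, $P_a(z)$ is the minimum of $\sigma F_m$ over the face $x_m=\sigma z_a$ of $\mathcal B(z)$, so that $P$ and $\nu$ depend on $F$ alone.

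The **face condition** is that $\nu(t)>0$ for all small $t>0$. For the standard splitting, it says that every small box containing $0$, other than $\{0\}$, has a face on which $F$ points strictly outwards.

**Lemma 1.** *Each $P_a$ is $K$-Lipschitz, is nonincreasing in $z_{a'}$ for $a'\ne a$, and satisfies $P_a(z)\le Kz_a$. The minimum defining $\nu(t)$ is attained, and $\nu(t)\le K$.*

**Proof.** Take a triple admissible for $z$, project $x$ and $y$ coordinatewise onto $\mathcal B(z')$, and reset $y_m=\sigma z'_a$. The result is admissible for $z'$, and no coordinate has moved by more than $\|z-z'\|$. This gives the Lipschitz bound. Increasing $z_{a'}$ enlarges the admissible set. The choice $x=0$, $y=\sigma z_a\mathbf e_m$ gives $P_a\le Kz_a$. Finally, the inner maximum in (3.1) is lower semicontinuous in $z$. ∎

**Lemma 2.** *If $\nu(t)>0$, there is $z>0$ with $\|z\|_1=t$ and $P(z)\ge\frac12\nu(t)z$.*

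**Proof.** On the simplex $\|z\|_1=t$ consider the continuous functions

$$\gamma_a(z)=z_a\max\{P_a(z)-\tfrac12\nu(t)z_a,\,0\}.$$

Their maximum is positive everywhere. Hence each $z$ lies in one of the closed sets $Y_a=\{\gamma_a=\max_{a'}\gamma_{a'}\}$ with $z_a>0$. By the KKM lemma, closed sets with this property have a common point. At that point every $\gamma_a$ is positive. ∎

A *scale* is a $C^1$ curve $z:(0,t_0]\to R_+^{2n}$ with $\|z(t)\|_1\asymp t$, each of whose components either vanishes identically or is positive and satisfies

$$\tfrac12\le tz_a'(t)/z_a(t)\le b$$

for a constant $b\ge1$. Integration gives $\lambda^bz(t)\le z(\lambda t)\le\lambda^{1/2}z(t)$ for $0<\lambda\le1$. Therefore

$$(1-bu)z(t)\le z((1-u)t)\le(1-u/2)z(t),\qquad 0\le u<1. \tag{3.2}$$

A scale is called

- an *upper scale of order* $\kappa\in[0,\infty)$ if $z(t)>0$ and $P(z(t))\ge ct^\kappa z(t)$ for some $c>0$;
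- a *lower scale of order* $\kappa\in(0,\infty)$ if $P(z(t))\le Ct^\kappa z(t)$ for some $C>0$;
- a *lower scale of order* $\infty$ if $P(z(t))\le0$.

**Lemma 3.** *An upper scale of order $\kappa$ gives $\nu(t)\ge c't^\kappa$ for small $t$, with $c'>0$. In particular, it implies the face condition.*

**Proof.** For small $\zeta\ne0$ take the least $t$ with $\zeta\le z(t)$. Then $\zeta_a=z_a(t)>0$ for some $a$. Lemma 1 gives $P_a(\zeta)\ge P_a(z(t))\ge ct^\kappa\zeta_a$, while $\|\zeta\|_1\le\|z(t)\|_1=O(t)$. ∎

We call the splitting *subanalytic* if the graphs of the $f^{(i)}$ over $V\times V$ are subanalytic sets. This includes real-analytic and semialgebraic mappings. Such graphs are definable in the o-minimal structure $\mathbb R_{\rm an}$, for which the following facts are known [15, 16].

1. Sets described by first-order formulas in definable sets are definable.
2. A definable family of nonempty sets has a definable selection.
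3. A definable function of small $t>0$ either vanishes near $0$ or has the form $t^\gamma h(t^{1/N})$ there. Here $\gamma$ is rational, $N$ is a positive integer, and $h$ is analytic at $0$ with $h(0)\neq0$.

**Lemma 4.** *For a subanalytic splitting exactly one of the following holds.*

(i) *$\nu(t)\le0$ for all small $t$, and there is a lower scale of order $\infty$.*

(ii) *$\nu(t)=(c+o(1))t^\kappa$ with $c>0$ and rational $\kappa\ge0$. There is an upper scale of order $\kappa$ and, if $\kappa>0$, also a lower scale of order $\kappa$.*

**Proof.** The functions $P$ and $\nu$ are definable. Fact 3 and the bound $\nu\le K$ give the two alternatives for $\nu$.

Every definable curve $z(t)\ge0$ with $\|z(t)\|_1=t$ is a scale for small $t$. Indeed, a nonzero component has an exponent $\gamma\ge1$ in Fact 3, and $tz_a'/z_a\to\gamma$.

Select definably a minimizer $z(t)$ in (3.1). Then $P_a(z(t))\le\nu(t)z_a(t)$ when $z_a(t)>0$, and by Lemma 1 also when $z_a(t)=0$. This is the required lower scale. In case (ii), a definable selection of the points supplied by Lemma 2 is an upper scale. ∎

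## 4. Convergence Analysis of Method-I

**Theorem 1.** *Let (A) hold, and let $0\le r\le1$ and $0<\omega\le1$.*

(i) *Under the face condition there are a neighbourhood of $0$ and numbers $\eta_\ell\to0$ such that Method-I, started in this neighbourhood, is well defined and satisfies $\Delta_\ell\le\eta_\ell$. Neither the neighbourhood nor $\eta_\ell$ depends on $r$, the weights or the schedule.*

(ii) *If there is an upper scale of order $\kappa$, one can take $\eta_\ell=C(\ell+1)^{-1/\kappa}$ for $\kappa>0$, and $\eta_\ell=C\vartheta^\ell$ with $\vartheta<1$ for $\kappa=0$. For a subanalytic splitting, the face condition always yields such a scale with rational $\kappa$.*

(iii) *A $C^1$ splitting with (1.2) satisfies (A) after changes of sign, and has an upper scale of order $0$. In this case the local geometric convergence extends to $0\le r<2/(1+\rho)$ and $0<\omega<2/(1+\rho)$.*

Statement (iii) is included only to show that the theorem of [1] is recovered in full.

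**Proof.** *Part I: one sweep.* Let $P(z)\ge0$ and $x\in\mathcal B(z)$. Suppose that $\tilde x_1,\dots,\tilde x_{m-1}$ lie in the corresponding intervals of $\mathcal B(z)$. By admissibility, $\sigma\phi_m(\sigma z_a)\ge P_a(z)\ge0$ for both faces $a=(m,\sigma)$. Since $d\le\phi_m'\le K$, the zero $\hat x_m$ exists, is unique, and satisfies $\sigma\hat x_m\le z_a-P_a(z)/K$. As $0\le r\le1$, the value $\tilde x_m$ also lies in its interval. Induction on $m$ gives

$$\sigma G^{(i)}_m(x)\le z_a-\omega P_a(z)/K,\qquad m\in J_i. \tag{4.1}$$

In particular, by (2.2), a run started in $\mathcal B(z)$ stays there.

*Part II: one epoch.* Let $0\le z'\le z$. Suppose that $x^p\in\mathcal B(z)$ for $p\ge m_\ell$, and that $\sigma G_m^{(i)}\le z'_a$ on $\mathcal B(z)$ for all $a=(m,\sigma)$ and all $i$ with $m\in J_i$. Put $u_p=\sum_{i\in J(p)}e^{(i)}_m\in[0,1]$. For $p\ge p_\ell$, (2.2) gives

$$\sigma x^{p+1}_m-z'_a\le(1-u_p)(\sigma x^p_m-z'_a).$$

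The $u_p$ with $p_\ell\le p<m_{\ell+1}$ sum to at least $1$, so the product of the factors $1-u_p$ is at most $\exp(-1)<\frac12$. Hence

$$x^p\in\mathcal B\big(\tfrac12(z+z')\big),\qquad p\ge m_{\ell+1}. \tag{4.2}$$

When $P(z)\ge0$, (4.1) lets us take $\frac12(z+z')=z-\theta P(z)$, where $\theta=\omega/(2K)$.

*Part III: convergence.* Choose $t$ so that $\nu>0$ on $(0,t]$, and take $z^0>0$ from Lemma 2. Define $z^{\ell+1}=z^\ell-\theta P(z^\ell)$. If $P(z^\ell)\ge0$, Lemma 1 gives $0\le z^{\ell+1}\le z^\ell$. Lowering first the component $a$ and then the others, we also get

$$P_a(z^{\ell+1})\ge(1-K\theta)P_a(z^\ell)\ge0.$$

Thus $z^\ell$ decreases to a zero of $P$, which must be $0$ by the face condition. By Parts I and II, every run started in $\mathcal B(z^0)$ has $\Delta_\ell\le\|z^\ell\|$. This proves (i).

*Part IV: the rate.* Along an upper scale, (3.2) gives

$$z(t)-\theta P(z(t))\le(1-\theta ct^\kappa)z(t)\le z\big((1-c't^\kappa)t\big),\qquad c'=\theta c/b.$$

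Here $\theta ct^\kappa\le\frac12$ by Lemma 1. Put $t_{\ell+1}=(1-c't_\ell^\kappa)t_\ell$. A run started in $\mathcal B(z(t_0))$ lies in $\mathcal B(z(t_\ell))$ for $p\ge m_\ell$. If $\kappa=0$, then $t_\ell$ decreases geometrically. If $\kappa>0$, the inequality $(1-u)^{-\kappa}\ge1+\kappa u$ gives

$$t_\ell^{-\kappa}\ge t_0^{-\kappa}+\kappa c'\ell.$$

Together with Lemma 4, this proves (ii).

*Part V: the regular case.* Comparing diagonals in (1.2) shows that $\mu=a_{mm}/(D_i)_{mm}\in(0,1]$. Hence (A) holds once the signs are chosen so that $D>0$. Choose $\rho'\in(\rho,1)$ with $r,\omega<2/(1+\rho')$, and $v>0$ with $|D^{-1}B|v\le\rho'v$.

For an admissible triple, the linear part of $f_m^{(i)}(x;y)$ is $(D_iy-L_iy-(U_i+C_i)x)_m$. Therefore

$$P_a(t(v,v))\ge t(\langle A\rangle v)_m-o(t),$$

and $t(v,v)$ is an upper scale of order $0$.

For the larger parameter range, note that $G^{(i)}$ is $C^1$ near $0$ and that its derivative at $0$ is the linearized sweep. In that sweep let $|x|\le v$ and $|\tilde x_j|\le v_j$ for $j<m$. Then $\hat x_m=(1-\mu)x_m+\mu\zeta$ with $|\zeta|\le\rho'v_m$, so

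$$|\lambda\hat x_m+(1-\lambda)x_m|\le(|1-\lambda\mu|+\lambda\mu\rho')v_m.$$

The factor is at most $1$ for $\lambda=r$ and less than $1$ for $\lambda=\omega$. Thus, for some $\vartheta'<1$ and all small $t$, $|x|\le tv$ implies $|G_m^{(i)}(x)|\le\vartheta'tv_m$. Now (4.2) gives geometric convergence. ∎

We turn to lower bounds, with the convention $1/\infty=0$.

**Theorem 2.** *Let the standard splitting satisfy (A) and have a lower scale of order $\kappa\in(0,\infty]$. Let $0<\omega<\frac12$. Then every neighbourhood of $0$ contains finitely many starting vectors from which the point method, under a suitable schedule, satisfies*

$$\Delta_\ell\ge c(\ell+1)^{-1/\kappa}\qquad\text{for all }\ell\ge0,$$

*with some $c>0$. If $A$ is irreducible and $\rho=1$, one starting vector suffices.*

**Proof.** Processor $m$ computes $G_m(x)=(1-\omega)x_m+\omega g_m(x)$, where $g_m(x)$ solves $F_m=0$ for the $m$-th variable. The mapping $g$ is $C^1$ near $0$, $g_m$ does not depend on $x_m$, $g(0)=0$, and $g'(0)=M:=D^{-1}B$. Let $\Lambda\ge2$ be a Lipschitz constant of $g$ near $0$, and let $\delta>0$ be arbitrarily small. All iterates constructed below have norm at most $\Lambda\delta$. All processors are active at every step, so that

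$$x_m^{p+1}=G_m(x^{s_m(p)}).$$

*Part I: steering.* Given a set $S$ of iterates, call $G_m(x)$ with $x\in S$ an *$m$-value from $S$*. Call a vector *available from $S$* if its $m$-th coordinate is an $m$-value from $S$ for every $m$. Such a vector can be made the next iterate by reading only $S$.

Let $\xi^-,\xi^+$ be available from $S$, and let $\tau\in I=[g_m(\xi^-),g_m(\xi^+)]$. We claim that finitely many steps, reading only $S$ and the new iterates, produce an $m$-value from a new iterate that is arbitrarily close to $\tau$.

Start with $u=\xi_m^+$. Replace the $m$-th coordinate of $\xi^+$ or of $\xi^-$ by $u$, and make the resulting available vector the next iterate. This produces the $m$-value

$$\psi_\pm(u)=(1-\omega)u+\omega g_m(\xi^\pm),$$

and the operation can be repeated. Since $\omega\le\frac12$, we have $\psi_-(I)\cup\psi_+(I)=I$. Hence, for each $N\ge1$, $\tau=\Psi(\tau')$ for some $\tau'\in I$ and some composition $\Psi$ of $N$ of these maps. Then $|\Psi(u)-\tau|\le(1-\omega)^N|u-\tau'|$, which proves the claim.

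*Part II: a chain of boxes.* Put $\Gamma_a(z)=\max_{\mathcal B(z)}\sigma g_m$. Evaluating $g_m$ at the point of the face where $P_a(z)$ is attained gives

$$\Gamma_a(z)\ge z_a-\max\{P_a(z),0\}/d. \tag{4.3}$$

Take $t_{-1}>0$ small. If $\kappa<\infty$, put $t_{k+1}=(1-C't_k^\kappa)t_k$ with $C'=4C/d$. Then $t_{k+1}^{-\kappa}\le t_k^{-\kappa}+2\kappa C'$. If $\kappa=\infty$, let $t_k$ decrease strictly to a positive limit. In both cases $t_k\ge c(k+2)^{-1/\kappa}$ for some $c>0$. By (3.2) and (4.3), the vectors $z^k=z(t_k)$ satisfy $\|z^k\|_1<\delta$ and

$$z_a^{k+1}<\Gamma_a(z^k)\qquad\text{whenever }z_a^{k+1}>0. \tag{4.4}$$

*Part III: the run.* We build consecutive finite sets of iterates, called stages. Stage $k+1$ reads only stages $k$ and $k+1$, so the result is a schedule. We maintain the following property.

$(S_k)$ For each $a=(m,\sigma)$ there is $\xi^a$, available from stage $k$, with $\|\xi^a\|\le\delta$ and $\sigma g_m(\xi^a)\ge z^k_a$. If $z^k$ has a zero component, then $0$ is an iterate of stage $k$.

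For $k=0$, let $\xi^a$ maximize $\sigma g_m$ on $\mathcal B(z^{-1})$. Stage $0$ consists of the starting vectors $0$ and $(1-\omega)^{-1}\xi^a_j\mathbf e_j$, for all $a$ and $j$. Since $G_j((1-\omega)^{-1}\xi_j^a\mathbf e_j)=\xi_j^a$, property $(S_0)$ holds.

Assume $(S_k)$. Applying Part I to each coordinate, we can make vectors arbitrarily close to any finitely many points of $\mathcal B(z^k)$ available from stage $k+1$. Do this for the maximizers defining $\Gamma_a(z^k)$. By (4.4) and continuity, we obtain the new $\xi^a$ for every $a$ with $z_a^{k+1}>0$. If other faces remain, reproduce the iterate $0=G(0)$ and take $\xi^a=0$ for them. This gives $(S_{k+1})$.

End the stage by making each new $\xi^a$ an iterate. Stage $k+1$ then contains an iterate of norm at least $\|z^{k+1}\|/\Lambda$.

Let $T_k\ge0$ be the last index of stage $k$. Steps $p\ge T_{k+1}$ read only indices greater than $T_k$, and all processors are always active. By induction, $m_\ell\le T_\ell+1$. Therefore $\Delta_\ell\ge\|z^{\ell+1}\|/\Lambda$, which is the asserted bound.

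*Part IV: one starting vector.* Let $A$ be irreducible and $\rho=1$. Then $n\ge2$ and no row of $M$ vanishes. So there is $c_0\in(0,1]$ with $\Gamma_a(\epsilon\mathbf 1)\ge c_0\epsilon$ for all $a$ and all small $\epsilon$. Replace $z^k$ by the componentwise maximum of $z(t_k)$ and $(c_0/2)^k\epsilon\mathbf 1$. These vectors are positive and still satisfy (4.4).

It now suffices to make vectors $\xi^a$ with $\sigma g_m(\xi^a)>0$ available, in finitely many steps, from one arbitrarily small starting vector. These steps form stage $0$, and $(S_0)$ holds once $t_0$ and $\epsilon$ are chosen small enough. We may assume that $g(x)=Mx$. Indeed, if a finite schedule succeeds for this linear mapping from $x^0$, then by differentiability it succeeds for $g$ from $\lambda x^0$, for all small $\lambda>0$.

Write $M=M^+-M^-$ with $M^\pm\ge0$ and $M^++M^-=|M|$, and put

$$\widehat M=\begin{pmatrix}M^+&M^-\\M^-&M^+\end{pmatrix}.$$

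Let $v,w>0$ be right and left Perron vectors of $|M|$. Then $(v,v)$ and $(w,w)$ are positive right and left eigenvectors of $\widehat M$ for the eigenvalue $1$. Hence $\widehat M$ is, up to a permutation, a direct sum of irreducible blocks [17, Ch. XIII]. By the irreducibility of $M$, each block contains at least one of $(m,+)$ and $(m,-)$ for every $m$. So there are at most two blocks. As $n\ge2$, we can choose $y\in\{\pm1\}^n$ such that $(y,-y)$ has a positive entry in each block.

The matrix $(1-\omega)I+\omega M$ is invertible because $\omega<\frac12$. Choose $x^0$ with $G(x^0)=y$. Let $\bar z_a\in(-\infty,\infty]$ be the supremum of $\sigma u$ over all $m$-values $u$ obtainable in finitely many steps. Then $\bar z\ge(y,-y)$.

Finite schedules can be concatenated, so the coordinates of an available vector $\xi$ can be chosen independently. Thus $(\widehat M\bar z)_a=\sup_\xi\sigma(M\xi)_m$. Part I with $\xi^-=\xi^+=\xi$ now gives $\widehat M\bar z\le\bar z$.

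If $\bar z$ has an infinite entry in a block, it is infinite on the whole block. Otherwise, multiplication by $(w,w)$ forces equality on that block. There $\bar z$ is then a multiple of $(v,v)$, and the multiple is positive by the choice of $y$. Hence $\bar z>0$ and $\widehat M\bar z>0$, which supplies the vectors $\xi^a$. ∎

We can now state the main theorem.

**Theorem 3.** *Let $F$ be $C^1$ and subanalytic near its zero $0$, for instance real-analytic. Let $A$ have nonzero diagonal, normalized to be positive, and form $\nu$ with the standard splitting. Exactly one of the following holds.*

(a) *$\rho<1$. Every method of the standard family converges locally, geometrically in $\ell$, under every schedule.*

(b) *$\rho=1$ and the face condition holds. Then $\nu(t)=(c+o(1))t^\kappa$ with $c>0$ and rational $\kappa>0$. There is a neighbourhood of $0$ from which every method of the standard family satisfies*

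$$\Delta_\ell\le C(\ell+1)^{-1/\kappa}$$

*under every schedule, with $C$ depending only on $F$ and $\omega$. The point method with $0<\omega<\frac12$ has runs, starting arbitrarily near $0$, with $\Delta_\ell\asymp\ell^{-1/\kappa}$.*

(c) *The face condition fails, as it always does when $\rho>1$. The point method with $0<\omega<\frac12$ has runs, starting arbitrarily near $0$, that do not converge to $0$.*

*The runs in (b) and (c) use finitely many starting vectors, and only one if $A$ is irreducible and $\rho=1$.*

**Proof.** If $\rho<1$, the standard splitting satisfies (1.2). Theorem 1 and Lemma 3 then give (a) and the face condition.

Let $\rho\ge1$, and let $v\ge0$ be a Perron vector of $|D^{-1}B|$. Then

$$P_a(t(v,v))=t(1-\rho)a_{mm}v_m+o(t).$$

Hence $\nu(t)<0$ for small $t$ if $\rho>1$, and $\limsup_{t\to0}\nu(t)\le0$ if $\rho=1$. If the face condition holds, it follows that $\rho=1$ and that Lemma 4(ii) applies with $\kappa>0$. Its two scales and Theorems 1 and 2 give (b). The constants do not depend on the sets $J_i$, because $P$ and $K$ do not. If the face condition fails, Lemma 4(i) and Theorem 2 give (c). ∎

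Although the criterion concerns all small boxes, convergence depends on only finitely many Taylor coefficients.

**Corollary.** (i) *In case (b) there is $N$ such that every $C^1$ mapping $F+O(\|x\|^N)$ obeys the upper bound of (b), with the same exponent and possibly another constant and neighbourhood.*

(ii) *For polynomial $F$ with rational coefficients and a rational solution at which $D$ is nonsingular, an algorithm decides between (a), (b) and (c), and computes $\kappa$ in case (b).*

**Proof.** On the upper scale, every component is bounded below by a positive multiple of $t^b$. A perturbation of order $N>b+\kappa$ leaves $A$ unchanged and changes $P(z(t))$ by $O(t^N)$. So the curve remains an upper scale of order $\kappa$, and Theorem 1 gives (i).

In (ii), $\nu$ is semialgebraic over the rationals. The face condition is a first-order sentence. So is, for each rational $\kappa\ge0$, the assertion that $\nu(t)\asymp t^\kappa$ as $t\to0$. Both are decidable by Tarski's theorem. If the face condition holds, test the nonnegative rationals in turn. The search ends by Lemma 4, and $\kappa=0$ is case (a). ∎

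The next test is explicit and needs no subanalyticity.

**Theorem 4.** *Let $F$ be $C^1$ near $0$, and let $A$ be irreducible with positive diagonal and $\rho=1$. Suppose that*

$$F(x)=Ax+Q(x)+o(\|x\|^k),$$

*where $Q$ is continuous, odd and positively homogeneous of degree $k>1$. Choose $v,w>0$ with $\langle A\rangle v=0$, $w^T\langle A\rangle=0$ and $w^Tv=1$. Put*

$$X_m=\{\xi:\ |\xi|\le v,\ \xi_m=v_m,\ \xi_j=-\operatorname{sign}(a_{mj})v_j\text{ whenever }j\ne m,\ a_{mj}\ne0\},$$

$$\chi_m=\min_{X_m}Q_m,\qquad\beta=w^T\chi.$$

*If $\beta>0$, the standard family converges locally with $\Delta_\ell=O(\ell^{-1/(k-1)})$, and the point method with $0<\omega<\frac12$ attains this order. If $\beta<0$, that method has runs, starting arbitrarily near $0$, that do not converge to $0$. One starting vector suffices in both cases.*

**Proof.** The range of $\langle A\rangle$ is the orthogonal complement of $w$, so there is $h$ with $\langle A\rangle h=\beta v-\chi$. Put $u(t)=tv+t^kh$. Then $z(t)=(u(t),u(t))$ is a positive scale for small $t$.

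Parametrize the face $(m,+)$ by $x_j=u_j\xi_j/v_j$, with $|\xi|\le v$ and $\xi_m=v_m$. Uniformly in $\xi$,

$$t^{-k}F_m(x)=(\langle A\rangle h)_m+Q_m(\xi)+t^{-k}\sum_{j\ne m}\frac{u_j}{v_j}\big(|a_{mj}|v_j+a_{mj}\xi_j\big)+o(1).$$

The term containing the sum is nonnegative and vanishes exactly on $X_m$. Outside any neighbourhood of $X_m$ it tends uniformly to $+\infty$ as $t\to0$. The minimum over $\xi$ therefore tends to $(\langle A\rangle h)_m+\chi_m=\beta v_m$. The face $(m,-)$ gives the same limit because $Q$ is odd. Thus

$$P_a(z(t))=(\beta+o(1))\,t^{k-1}z_a(t)\qquad\text{for every }a.$$

For $\beta>0$, the curve is both an upper and a lower scale of order $k-1$. For $\beta<0$, it is a lower scale of order $\infty$. Theorems 1 and 2 complete the proof. ∎

**Example 1.** Let

$$F(x)=(x_1-x_2+x_1^3+\lambda x_3^3,\ \ x_2-x_3,\ \ x_3-x_1)^T.$$

The matrix $A$ is singular, $v=\mathbf 1$, $w=\mathbf 1/3$ and $\beta=(1-|\lambda|)/3$. For $|\lambda|=1$ we have $P(t\mathbf 1)=0$. So the whole standard family converges locally if and only if $|\lambda|<1$, and the worst-case order is then $\ell^{-1/2}$.

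For $0<\lambda<1$ the system is not off-diagonally antitone, and $F'(0,0,x_3)$ is not an H-matrix for any $x_3$. Convergence holds nevertheless. On the other hand, $w^TF(tv)=(1+\lambda)t^3/3$ has the stabilizing sign for every $\lambda>-1$. The usual sign test along the kernel of $A$ therefore does not decide asynchronous convergence.

**Example 2.** The exponent need not be an integer. Let

$$F(x)=(x_1-x_2+x_1^5,\ \ x_2-x_1,\ \ x_3-x_4+x_3^5-x_1^3,\ \ x_4-x_3)^T.$$

This mapping is odd and off-diagonally antitone, so $P_{m,\pm}(u,u)=F_m(u)$. With $s=t^{5/3}$,

$$F(s,s,t,t)=(s^5,0,0,0)^T,\qquad F(s,\ s+\tfrac12s^5,\ 2t,\ 2t+t^5)=(\tfrac12s^5,\tfrac12s^5,30t^5,t^5)^T.$$

These curves give a lower and an upper scale, both of order $20/3$. The worst-case order is $\ell^{-3/20}$.

## 5. Convergence Analysis of Method-II

**Theorem 5.** *Let (A) hold, and let $0\le r<1$ and $0<\omega<1$. Suppose that the denominator $H$ used for $f_m^{(i)}$ tends to $\partial f_m^{(i)}/\partial y_m(0;0)$ as the arguments of $f^{(i)}_m$ tend to $(0;0)$. Then Theorem 1(i), (ii) and the upper bounds of Theorems 3 and 4 hold for Method-II. The neighbourhood and the constants may now also depend on $r$, $\omega$ and $H$.*

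The hypothesis on $H$ is condition (5.4) of [1]. It holds for the Newton and Steffensen variants, and for the Chord variant when the difference steps tend to zero with the arguments.

**Proof.** Since $\max\{r,\omega\}<1$, we can shrink $V$ and enlarge $K$ so that

$$0<\max\{r,\omega\}\,\phi_m'(\tau)\le H\le K$$

for all arguments in $V$. Take $z$, $x$ and $a=(m,\sigma)$ as in Part I of the proof of Theorem 1, and let $\lambda\in\{r,\omega\}$. By the mean value theorem, for some intermediate point $\tau$,

$$\sigma\Big(x_m-\frac{\lambda\phi_m(x_m)}H\Big)=z_a-\frac{\lambda\,\sigma\phi_m(\sigma z_a)}H-\Big(1-\frac{\lambda\phi_m'(\tau)}H\Big)(z_a-\sigma x_m)\le z_a-\frac{\lambda P_a(z)}K.$$

For $\lambda=r$ this keeps $\tilde x_m$ in its interval, and for $\lambda=\omega$ it is (4.1). Parts II–IV of that proof use nothing else about the sweep. ∎

Three remarks on the range of $\omega$ conclude the paper.

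**Remark I.** In Theorem 3(b), the order $\ell^{-1/\kappa}$ is exact for the point method with every $\omega\in(0,1]$, if the run may depend on $\ell$. Take the boxes in Part II of the proof of Theorem 2. The face points used in (4.3) and the intermediate value theorem give

$$\mathcal B(z^{k+1})\subset\prod_mG_m(\mathcal B(z^k)). \tag{5.1}$$

Hence any finite subset of $\mathcal B(z^{k+1})$ is available from a finite subset of $\mathcal B(z^k)$. By backward induction, any prescribed point of $\mathcal B(z^{\ell+1})$ occurs in stage $\ell+1$ for suitable starting vectors in $\mathcal B(z^0)$.

**Remark II.** When $\rho=1$, the bound $\omega\le1$ cannot be relaxed. Let $\omega>1$, and let $v\ge0$ be a Perron vector of $|M|$. For the point method, the maximum of $\pm G_m$ on $\mathcal B(t(v,v))$ is $(2\omega-1)tv_m+o(t)$. So (5.1) holds with the constant sequence $z^k=t(v,v)$ for small $t$. By the same backward induction, no bound $\Delta_\ell\le\eta_\ell\to0$ holds for all runs started near $0$.

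**Remark III.** Theorem 5 fails at $\omega=1$. The system $F=(x_1-x_2+x_1^3,\ x_2-x_1)^T$ has $\beta>0$ in Theorem 4, so Method-I converges. The Newton variant of the point method with $\omega=1$ has $G_1(0,t)=t$, $G_2(t,0)=t$ and $G(0)=0$. The three starting vectors $0$, $(0,t)$ and $(t,0)$ can therefore be reproduced cyclically for ever.
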